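# Choosing the Records to Label in Semi-Supervised Estimation of Average Treatment Effects: An $n\log(N/n)$ Threshold for Linear Imputation and the Exact Minimax Variance with Gaussian Surrogates

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the average treatment effect (ATE) when the outcome can be labeled in $n$ of $N\gg n$ records and $p$ features, possibly many more than $n$, are available for imputing it. We give a polynomial-time rule for choosing the records, with an estimator that is exactly unbiased for the full-data weighting estimator. Suppose the propensity score is known, the features are sub-Gaussian, the outcome satisfies mild moment conditions and $(\log N)^5=o(n)$. If $p=o\{n\log(N/n)\}$, the estimator is asymptotically as precise as if a linear imputation model had been fitted to all $N$ outcomes, and it has valid confidence intervals. No sparsity is needed, and the model may be misspecified. For isotropic sub-Gaussian surrogates satisfying a density bound, and outcome classes that include Gaussian noise, no design attains the efficiency bound beyond this threshold. For Gaussian surrogates with a known distribution we find the exact limiting minimax variance over all sequential designs and all estimators. In the isotropic Gaussian case with $n\ll p\ll n\log(N/n)$, random labeling gains nothing from the surrogates in the worst case, and no design can learn the imputation model, yet chosen labels attain the bound.

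**Key words:** balanced sampling, causal inference, high-dimensional surrogates, minimax risk, semiparametric efficiency, semi-supervised learning.

## 1. Introduction

Comparative studies in electronic health record data often rest on a few hundred reviewed charts. A treatment $T$, baseline covariates $X$ and post-treatment surrogates $W$ can be extracted for all $N$ patients, but the outcome $Y$ is known for only $n$ of them. Cheng, Ananthakrishnan and Cai (2021) derived the efficiency bound for the ATE when these $n$ records are drawn at random and $n/N\to0$. They attained it with an imputation model of fixed dimension whose misspecification causes no asymptotic bias. Their application had 117 labels and 47 features, and they named other labeling schemes and diverging dimension as directions for further work. The two directions meet in a practical question: how many surrogates can $n$ labels exploit when the investigator decides which charts to review?

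The usual route to efficiency is to learn the imputation model from the labels. This has been carried out for least squares in growing dimension (Zhang, Brown and Cai, 2019), for high-dimensional regression (Zhang and Bradic, 2022) and for general learners (Kallus and Mao, 2025; Xu, Witten and Shojaie, 2025). These results reach the bound when the fitted model is consistent. Under independent and identically distributed (iid) sampling this is hard to avoid, because a locally asymptotically linear estimator yields a consistent estimator of its influence function (Klaassen, 1987). When the signal is spread over $p\gg n$ codes and terms, no consistent fit exists.

Previous work on choosing labels has mostly optimized the labeling probabilities (Gronsbell et al., 2022; Zrnic and Candès, 2024; Ma and Candès, 2026). For a fixed data distribution, Armstrong (2022) showed that more elaborate experimental designs cannot beat the optimized bound. Balanced designs control the joint selection of units (Deville and Tillé, 2004; Fuller, 2009; Harshaw et al., 2024). For standardized features with dense coefficients, their guarantees give efficiency only when $p$ is small relative to $n$. Wang, Yang and Stufken (2019) found that selecting extreme Gaussian covariates reduces the variance of regression slopes by a factor logarithmic in $N$, in a correctly specified model of fixed dimension. That is the closest precedent we know for the logarithmic gain below.

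In this paper we show that choosing the labels allows efficient estimation with up to $o\{n\log(N/n)\}$ features in a linear imputation model, without learning that model. There are three results.

1. A two-stage design is unbiased for every pool of records and every outcome vector, with a finite-sample variance bound. For sub-Gaussian features it emulates the imputation model fitted to all $N$ outcomes, although only a vanishing fraction of its labels is chosen purposively (Theorems 1 and 2).
2. For isotropic sub-Gaussian surrogates with a density bound, this threshold cannot be improved by any design, including one that reacts to earlier labels (Theorem 3).
3. For Gaussian surrogates with a known distribution, a rate-distortion formula gives the minimax variance at every ratio of $p$ to $n\log(N/n)$. Robustness to misspecification adds nothing to it (Theorem 4).

Theorems 2 and 3 assume $(\log N)^5=o(n)$, and the lower bounds use Gaussian outcome noise. Sections 2.1–2.2 set up the problem, Sections 2.3–2.4 develop the design, and Section 2.5 treats optimality. Section 3 evaluates the variance formula and Section 4 discusses limitations. Formal statements and proofs are in the Web Appendices.

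## 2. Method

### 2.1 Notations and Labeling Framework

Let $(Z_i,Y_i)$, $i=1,\dots,N$, be iid, where $Z=(X,T,W)$ and $T\in\{0,1\}$. Their distribution may change with $n$. All $Z_i$ are observed. A *design* reveals at most $n$ outcomes, and each choice may depend on all the $Z_i$, on outcomes already revealed and on external randomness. The designs we construct make all their choices before any label is seen.

Limits are taken as $n\to\infty$ and $N/n\to\infty$. A random vector $h$ is *$C_0$-sub-Gaussian* if
$$E\exp[(v^Th)^2/\{C_0^2E(v^Th)^2\}]\le2\quad\text{for all }v\ne0,$$
and we take $E(hh^T)$ to be nonsingular. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Target Parameter and Full-Data Imputations

Let $\pi(X)=P(T=1\mid X)\in[\epsilon_\pi,1-\epsilon_\pi]$ for a fixed $\epsilon_\pi>0$, and let
$$U=\frac{T}{\pi(X)}-\frac{1-T}{1-\pi(X)}.$$
Under consistency and no unmeasured confounding, the ATE is $\Delta=E(UY)$. We take $\pi$ as known for now. If every chart were reviewed, we could compute $\Delta_N=N^{-1}\sum_iU_iY_i=\Delta+O_p(N^{-1/2})$.

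Fix positive base probabilities $q_1,\dots,q_N$ that sum to one and depend only on the $Z_i$. For vectors $f,g$ and an $N\times N$ matrix $K$, write
$$\langle f,g\rangle=\sum_iq_if_ig_i,\qquad \|f\|_q^2=\langle f,f\rangle,\qquad (Kf)_i=\sum_jq_jK_{ij}f_j,$$
and let $\operatorname{var}_q(f)=\|f\|_q^2-\langle f,1\rangle^2$. With $y_i=U_iY_i/(Nq_i)$ we have $\Delta_N=\langle y,1\rangle$.

Consider a working model $E(Y\mid Z)=\gamma^Th(Z)$, where $h(Z)\in\mathbb R^p$ may include basis expansions and interactions. Put $\psi_i=U_ih(Z_i)/(Nq_i)$ and, using a generalized inverse if necessary,
$$H_{ij}=\psi_i^T\Big(\sum_lq_l\psi_l\psi_l^T\Big)^{-1}\psi_j.\tag{1}$$
Then $H$ is an orthogonal projection. The vector $y-Hy$ contains the weighted residuals of the working model fitted to all $N$ outcomes. An oracle who knew this fit could use it as a control variate and estimate $\Delta_N$ with variance at most $\|y-Hy\|_q^2/n$. We aim to match that oracle.

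### 2.3 Selecting Records by Product Weights

Remove the diagonal of $H$ and center its columns:
$$K_{ij}=H_{ij}1(i\ne j)-c_j,\qquad c_j=\sum_{i\ne j}q_iH_{ij},\qquad R_{jl}=\sum_iq_iK_{ij}K_{il}.$$
Take any $d\ge\max(1,\max_jH_{jj})$, and set
$$\nu=d\max_iq_i,\qquad b=\max\Big(\max_{i,j}|K_{ij}|,\ \max_{j\ne l}|R_{jl}|\Big).$$
Here $d$ acts as the dimension, and $b/d$ measures how alike two distinct records can be. Split the budget as $n=n_0+n_1$ and choose $L$ with
$$0<L\le\min\{\tfrac12\log(1/\nu),\ d/b,\ n_0d/b^2\}.\tag{2}$$
Let $\tau=\{L/(n_0d)\}^{1/2}$.

*Stage 1.* Draw $I_1,\dots,I_{n_0}$ independently from $q$. For every record $j$ compute
$$g_j=\frac1{2n_0\tau}\Big\{\prod_{t=1}^{n_0}(1+\tau K_{I_tj})-\prod_{t=1}^{n_0}(1-\tau K_{I_tj})\Big\}.\tag{3}$$

*Stage 2.* Draw $J_1,\dots,J_{n_1}$ independently with probabilities $q_j|g_j|/\langle|g|,1\rangle$.

Label the records drawn in both stages and report
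$$\widehat\Delta=\frac1{n_0}\sum_{t=1}^{n_0}y_{I_t}-\frac{\langle|g|,1\rangle}{n_1}\sum_{t=1}^{n_1}\operatorname{sign}(g_{J_t})\,y_{J_t}.\tag{4}$$
The second term is omitted if $g=0$. The draws and the estimate take $O\{Np(n+p)\}$ arithmetic operations.

The intuition is that the oracle uses only one linear combination of the coefficients, the one along the chance imbalance of the first sample. As $\tau\to0$, the weights (3) become linear and (4) estimates this combination much as a second-order influence function estimator would (Robins et al., 2008). That takes $n_1\gg p$ labels. A large pool, however, contains records unusually well aligned with the imbalance, and the products concentrate on them. Each product is nonnegative with mean one, so $E|g_j|\le\{d/(n_0L)\}^{1/2}$. The average size of the weights therefore shrinks as $L$ grows, while their linear term stays the same.

### 2.4 Unbiasedness and Asymptotic Linearity of $\widehat\Delta$

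Theorem 1 in Web Appendix B shows that, conditionally on all records and outcomes, $E\widehat\Delta=\Delta_N$ and
$$n_0\operatorname{var}(\widehat\Delta)\le\|y-Hy\|_q^2+(\delta+3\nu)\|y\|_q^2,\qquad
\delta=\frac{L^2b}{d}+\nu^{1/2}+\frac{3d}{Ln_1}.\tag{5}$$
This requires only (2). Both (2) and $\delta$ can be evaluated before any chart is reviewed. The theorem also covers ridge and kernel ridge smoothers in place of (1).

For large-sample results we use the following conditions, with $C_0$ fixed.

- **(C1)** $(\log N)^5=o(n)$ and $p=o\{n\log(N/n)\}$.
- **(C2)** $h(Z)$ is $C_0$-sub-Gaussian, and $q_i\propto a(Z_i)$, where $Ea(Z)=1$ and $C_0^{-1}\le a\le C_0$.
- **(C3)** $EY^4\le C_0$ and $E\operatorname{var}(Y\mid Z)\ge C_0^{-1}$.

The tuning parameters are
$$d=\max(n,\max_jH_{jj}),\qquad L=\tfrac12\log(1/\nu),\qquad n_1=\lceil(nd/L)^{1/2}\rceil.\tag{6}$$
They satisfy (2) and $n_1=o(n)$ with probability tending to one. Let $\gamma^*$ minimize $E\{U^2(Y-\gamma^Th)^2/a\}$, let $e^*=Y-\gamma^{*T}h$, and put
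$$V=E(U^2e^{*2}/a)-\{E(Ue^*)\}^2.$$
Theorem 2 gives $n^{1/2}(\widehat\Delta-\Delta)/V^{1/2}\to N(0,1)$. If $a=1$ and the working model is correct, then $V=E\{U^2\operatorname{var}(Y\mid Z)\}$. This is the efficiency bound of Cheng et al. (2021).

A residual variance can be estimable when the regression itself is not (Dicker, 2014; Kong and Valiant, 2018). Following that idea, let $\Omega_{ij}=1+K_{ij}+K_{ji}-R_{ij}$ and
$$\widehat V=\frac1{n_0}\sum_ty_{I_t}^2-\frac1{n_0(n_0-1)}\sum_{t\ne u}y_{I_t}y_{I_u}\Omega_{I_tI_u}.$$
Theorem 2 also gives $\widehat V/V\to1$ in probability, so Wald intervals are asymptotically valid.

Estimated propensity scores can be accommodated. The proof of Theorem 2 uses only that $1\le|U|\le1/\epsilon_\pi$ and that the target is $E(UY)$. It therefore applies conditionally on an estimate $\widehat\pi\in[\epsilon_\pi,1-\epsilon_\pi]$ fitted to a separate half of the unlabeled records. The target then moves by $O(\|\widehat\pi-\pi\|_{L^2})$. The intervals remain valid when this is $o_p(n^{-1/2})$, as it is when $\widehat\pi$ converges at the rate $N^{-1/2}$.

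### 2.5 Efficiency Considerations

We assess optimality in the ideal semi-supervised model of Cheng et al. (2021), in which the distribution of $Z$ is known. Labels must still come from the $N$ available records.

Let $A=(X,T)$ have a fixed distribution, and suppose
$$W=m(A)+\Sigma^{1/2}G\in\mathbb R^p,\tag{7}$$
where $\Sigma$ is nonsingular and $G$ is independent of $A$, with mean zero and identity covariance. Put $s=2T-1$ and $dQ=(|U|/2)\,dP$. Then $Q$ is a probability distribution and $\Delta=2E_Q(sY)$.

Fix $\sigma,B>0$. Fix also a compact set $\mathcal M\subset L^2(Q)$ of functions of $A$ that contains $\{\theta s:|\theta|\le\theta_0\}$ for some $\theta_0>0$. Let $\mathcal Y$ consist of all conditional distributions of $Y$ given $Z$ for which $\mu(A)=E(Y\mid A)$ lies in $\mathcal M$ and
$$Y=\mu(A)+\gamma^T\{W-m(A)\}+e,\qquad\|\gamma\|\le B,\quad E_Q(eG)=0,\quad E_Qe^2\le\sigma^2.\tag{8}$$
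The middle term is only a linear projection. The residual may contain nonlinear effects and interactions, and $Y$ may be binary. Define
$$\mathcal R_n=\inf_{\text{designs, estimators}}\ \sup_{\mathcal Y}\ nE(\widetilde\Delta-\Delta)^2.$$
The benchmark is $4\sigma^2$. It is the classical bound $\sigma^2E(U^2/a)$ at the best labeling probabilities, $a=|U|/2$.

Suppose first that $\Sigma=I_p$, that $G$ is $C_0$-sub-Gaussian with a density at most $C_0^p$, and that $(\log N)^5=o(n)$. Theorem 3 shows that
$$\mathcal R_n\to4\sigma^2\quad\text{if and only if}\quad p=o\{n\log(N/n)\}.\tag{9}$$
Thus the design of Section 2.3 works throughout the range in which efficiency is possible.

For Gaussian $G$ we obtain the whole curve. Suppose the empirical distribution of the eigenvalues of $\Sigma$ converges weakly to $F$. Suppose also that the largest eigenvalue converges to $\bar\lambda\in(0,\infty)$, the upper endpoint of the support of $F$. Define
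$$\Lambda(x)=\tfrac12(x-1-\log x),\qquad\varrho(D)=\int\Lambda\{\min(1,D/\lambda)\}\,dF(\lambda).$$
The function $\varrho$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\bar\lambda]$. Let $D(\cdot)$ be its inverse, with $D(\infty)=0$. Theorem 4 shows that
$$\frac{n\log(N/n)}p\to r\in[0,\infty]\quad\Longrightarrow\quad\mathcal R_n\to4\{\sigma^2+B^2D(r)\}.\tag{10}$$
The lower bounds in (9) and (10) use only independent $N(0,\sigma^2)$ residuals. The limits are therefore the same whether or not the linear model is assumed to be correct.

Choosing $n$ of $N$ records supplies about $n\log(N/n)$ nats of freedom. Reducing the variance of one coordinate's imbalance by a factor $x$ uses $\Lambda(x)$ of them. The optimal design spends this budget to bring all large eigenvalues down to a common level $D(r)$. It picks one record from each of about $n$ groups, which is the structure of a sparse regression code (Venkataramanan, Joseph and Tatikonda, 2014), although $\Lambda$ differs from Shannon's rate function. Our existence proof combines a second-moment bound with concentration, a device due to Frieze (1990).

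Two further conclusions hold when $p/n\to\infty$, $G$ is Gaussian and $\Sigma=I_p$. Designs that ignore $W$ and $Y$, including random labeling, have limiting worst-case risk at least $4(\sigma^2+B^2)$. This value is attainable without using the surrogates at all. Also, under every design, no estimator of $\gamma$ is asymptotically better in the worst case than $\widehat\gamma=0$. In the range $n\ll p\ll n\log(N/n)$, chosen labels thus recover the entire gain from an imputation model that cannot be learned.

## 3. Numerical Illustration

When $\Sigma=I_p$, the value $D=D(r)$ solves $D-1-\log D=2r$. It is the fraction of the surrogates' potential variance reduction that remains out of reach.

| $r$ | 0 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| $D(r)$ | 1 | 0.49 | 0.30 | 0.16 | 0.052 | 0.0068 |

For large $r$, $D(r)\sim e^{-1-2r}$. Even with $p=10\,n\log(N/n)$, about half of the gain can be recovered, whereas random labeling recovers none. These are limiting values, not simulation results, and convergence may be slow because it relies on $\log(N/n)\to\infty$.

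## 4. Discussion

Semi-supervised theory usually values unlabeled records for what they reveal about the distribution of $Z$. Our results measure a second benefit, which persists after that distribution is known: a larger pool offers better records to label. With $U=1$, Theorems 1 and 2 also apply to population means and survey totals.

The results have three main limitations. First, the imputation model is linear in the chosen features. Under a logistic outcome model the design remains valid, but it attains the variance of the best linear approximation. Second, the lower bounds do not give the minimax risk over binary outcomes alone. Third, the design attaining (10) searches over exponentially many selections. We do not know whether the exact constant is attainable in polynomial time for $0<r<\infty$. A related problem for random submatrices appears to have a computational gap (Gamarnik and Li, 2018).

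## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *Journal of Mathematical Sciences* **199**, 100–106.

Cheng, D., Ananthakrishnan, A. N. and Cai, T. (2021). Robust and efficient semi-supervised estimation of average treatment effects with application to electronic health records data. *Biometrics* **77**, 413–423.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* **91**, 893–912.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics* **81**, 171–175.

Fuller, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika* **96**, 933–944.

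Gamarnik, D. and Li, Q. (2018). Finding a large submatrix of a Gaussian random matrix. *Annals of Statistics* **46**, 2511–2561.

Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2022). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. *Journal of the Royal Statistical Society, Series B* **84**, 1353–1391.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* **119**, 2934–2946.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society, Series B* **87**, 480–509.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics* **15**, 1548–1562.

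Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**.

Ma, V. L. and Candès, E. J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

Müller, C. (1966). *Spherical Harmonics*. Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Transactions on Information Theory* **60**, 3254–3264.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* **114**, 393–405.

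Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Annals of Statistics* **47**, 2538–2566.

Zhang, Y. and Bradic, J. (2022). High-dimensional semi-supervised learning: in search of optimal inference of the mean. *Biometrika* **109**, 387–403.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. *International Conference on Machine Learning*.

## Supporting Information

Web Appendix A collects the supporting lemmas. Web Appendix B treats the two-stage design, and Web Appendix C proves the minimax results. We use four known facts.

**(F1)** If $f$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\operatorname{var}f\le\kappa^2$, and each of $P(f-Ef\ge x)$ and $P(f-Ef\le-x)$ is at most $\exp\{-x^2/(2\kappa^2)\}$.

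**(F2)** Let an $m\times p$ matrix $\mathbf G$ have independent $C_0$-sub-Gaussian rows with second-moment matrix $I_p$. With probability at least $1-2e^{-x^2}$, $\big|\|\mathbf Gv\|-m^{1/2}\big|\le C(p^{1/2}+x)$ for all unit vectors $v$ (Vershynin, 2012, Theorem 5.39).

**(F3)** If independent vectors in $\mathbb R^p$ have densities bounded by $M_i$, their sum has a density bounded by $(e^{-1}\sum_iM_i^{-2/p})^{-p/2}$ (Bobkov and Chistyakov, 2014).

**(F4)** Let $f,g$ be spherical harmonics of degrees $m,m'$ on the unit sphere of $\mathbb R^{p_0}$, and let $O$ be Haar distributed on the orthogonal group. For unit vectors $u,u'$,
$$E\{f(Ou)g(Ou')\}=1(m=m')\,P_m(u^Tu')\,E(fg),$$
where the last expectation is under the uniform distribution. Here $P_m(x)=E\{x+\mathrm i(1-x^2)^{1/2}\zeta\}^m$, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p_0-1}$. These are the Funk–Hecke and Laplace formulas (Müller, 1966). They give $P_1(x)=x$, $|P_m|\le1$, and $|P_m(x)|\le x^2+1/(p_0-1)$ for $m\ge2$.

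## Web Appendix A: Supporting Lemmas

**Lemma 1.** *Assume (C1) and (C2), use (1) and (6), and let $\bar a=N^{-1}\sum_ia(Z_i)$. There is an event $\mathcal E$, determined by the $Z_i$, with $P(\mathcal E^c)=O(1/N)$, on which (2) holds for large $n$ and, uniformly,*
$$\bar a=1+o(1),\quad n_1=o(n),\quad\delta+\nu=o(1),\quad d=o(n\log N),\quad\max_i\sum_jq_jK_{ij}^2\le Cd.$$

*Proof.* Write $a_i=a(Z_i)$ and $\phi_i=U_ih(Z_i)/a_i$. An invertible linear transformation of $h$ leaves $H$ unchanged, so assume $E(a\phi\phi^T)=I_p$. Both $\phi$ and $a^{1/2}\phi$ are $C$-sub-Gaussian, since $|U|$ and $a$ are bounded above and below. Let
$$S=N^{-1}\sum_ia_i\phi_i\phi_i^T,\qquad S_{-j}=S-N^{-1}a_j\phi_j\phi_j^T,\qquad v_j=N^{-1}\sum_{i\ne j}a_i\phi_i.$$
Then $H_{ij}=\bar a\,\phi_i^TS^{-1}\phi_j$ and $c_j=v_j^TS^{-1}\phi_j$.

Since $p=o(N)$, (F2) and Hoeffding's inequality show that, with probability $1-O(1/N)$ and for all $j$,
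$$\tfrac12I_p\preceq S_{-j}\preceq S\preceq2I_p,\qquad\|\phi_j\|^2\le C(p+\log N),\qquad|\bar a-1|\le C(\log N/N)^{1/2}.$$
On this event $\|v_j\|\le C$ by the Cauchy–Schwarz inequality. Also $\max(n,p)\le d\le C\max(n,p)$, because $\sum_jq_jH_{jj}=p$.

The Sherman–Morrison formula gives $|v^TS^{-1}\phi_j|\le|v^TS_{-j}^{-1}\phi_j|$. For $v=\phi_i$ with $i\ne j$, and for $v=v_j$, the vector $S_{-j}^{-1}v$ is independent of $\phi_j$. Sub-Gaussian tails and a union bound therefore give, outside a further event of probability $O(1/N)$,
$$\max_{i\ne j}|H_{ij}|\le C(d\log N)^{1/2},\qquad\max_j|c_j|\le C(\log N)^{1/2}.$$
Let $\mathcal E$ be the event on which all these bounds hold.

Put $\ell_j=q_jH_{jj}\in[0,1]$. Since $H$ is a projection, $R_{jl}=H_{jl}(1-\ell_j-\ell_l)-c_jc_l$ for $j\ne l$. Hence $b\le C(d\log N)^{1/2}$. Moreover, $\sum_jq_jK_{ij}^2\le2H_{ii}+2\max_jc_j^2\le Cd$.

Finally, $\nu\le C(n/N)\log(N/n)\to0$, so $\{\frac12-o(1)\}\log(N/n)\le L\le\log N$. Thus $d=o(nL)$, which gives $n_1=o(n)$ and $d/(Ln_1)\to0$. We also have
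$$L^2b/d\le C\{(\log N)^5/n\}^{1/2}\to0,\qquad Lb^2/(n_0d)\le C(\log N)^2/n\to0.$$
These bounds imply (2) and $\delta\to0$. ∎

**Lemma 2.** *Fix an integer $k$ and $x_0>0$. Let $p=kp_0$, $n\to\infty$, $M\to\infty$ and $n\log M=O(p)$. Let $x_1,\dots,x_k\in[x_0,1]$ satisfy $p_0\sum_l\Lambda(x_l)\le n\log M$. Take independent $G_{ij}\sim N(0,I_p)$ for $i\le n$ and $j\le M$. Split each into $k$ blocks $G_{ij}^l$ of length $p_0$, with directions $\omega_{ij}^l=G_{ij}^l/\|G_{ij}^l\|$. Choose $(j_1,\dots,j_n)$ to minimize*
$$\Psi=\max_l\ (nx_l)^{-1/2}\Big\|\sum_i\omega^l_{ij_i}\Big\|,$$
*breaking ties uniformly at random, and write $\omega_i^l=\omega^l_{ij_i}$. Then for each $l$,*
$$E\Big\|\sum_i\omega_i^l\Big\|^2\le n\{x_l+o(1)\},\qquad E(\omega_1^{lT}\omega_2^l)^2=o(1/n).$$

*Proof.* Note that $n=o(p)$ and $\log M=o(p)$. Let $\Phi$ be the criterion $\Psi$ with $G^l_{ij}/p_0^{1/2}$ in place of $\omega_{ij}^l$, and let $\Lambda_*=p_0\sum_l\Lambda(x_l)$.

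*Step 1: a pair bound.* For $t\ge0$ and $u\in[0,1]$,
$$\log\{(1+t)^2-t^2u^2\}\ge\frac2{1+u^2}\log\{1+(1+u^2)t\}.\tag{11}$$
Indeed, both sides vanish at $t=0$, and comparing their derivatives reduces to $(1-u^4)t^2\ge(1-u^2)t^2$.

Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^{p_0}$ with cross-covariance $uI_{p_0}$. Markov's inequality applied to $\exp\{-t(\|\xi\|^2+\|\xi'\|^2)/2\}$ gives
$$P(\|\xi\|^2\le p_0x,\ \|\xi'\|^2\le p_0x)\le\big[e^{tx}\{(1+t)^2-t^2u^2\}^{-1/2}\big]^{p_0}.$$
Take $t=(x^{-1}-1)/(1+u^2)$. By (11), the right side is at most $\exp\{-2p_0\Lambda(x)/(1+u^2)\}$. This is at most $\exp\{-(2-u)p_0\Lambda(x)\}$, because $2-(2-u)(1+u^2)=u(1-u)^2\ge0$.

*Step 2: a balanced selection exists.* Let $\mathcal N$ count the selections with $\Phi\le1$. Cramér's theorem for chi-squared variables gives $E\mathcal N=M^ne^{-\Lambda_*-o(p)}$. Two selections that agree in $nu$ positions have standardized sums with cross-covariance $uI_p$. At most $\binom n{nu}M^{n(1-u)}$ selections agree with a given one in exactly $nu$ positions. By Step 1 and independence of the blocks,
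$$\frac{E\mathcal N^2}{(E\mathcal N)^2}\le\sum_u\binom n{nu}e^{u(\Lambda_*-n\log M)+o(p)}\le2^ne^{o(p)}=e^{o(p)}.$$
Hence $P(\min\Phi\le1)\ge e^{-o(p)}$. The function $\min\Phi$ is $(p_0x_0)^{-1/2}$-Lipschitz in the Gaussian array. Therefore (F1) forces $E\min\Phi\le1+o(1)$, and then $E(\min\Phi)^2\le1+o(1)$.

*Step 3: passing to directions.* For a selection and a block, let $\mathbf G$ be the $n\times p_0$ matrix with rows $G^l_{ij_i}/p_0^{1/2}$. Let $\mathbf W$ be the same matrix with its rows normalized. Let $\mathbf O$ be a matrix with orthonormal rows nearest to $\mathbf G$, and put $\eta=\|\mathbf G-\mathbf O\|_F$. By the singular value decomposition,
$$E\eta^2\le E\|\mathbf G\mathbf G^T-I_n\|_F^2=n(n+1)/p_0.$$
As the distance to a fixed set, $\eta$ is $p_0^{-1/2}$-Lipschitz in the Gaussian array. There are $M^n=e^{O(p)}$ selections and $nM=e^{o(p)}$ vectors $G_{ij}$. By (F1), (F2) and union bounds, the following hold for all selections and blocks with probability $1-O(e^{-cp})$:

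- every row of $\mathbf G$ has norm at least $1/2$;
- $\|\mathbf G\|_{\rm op}\le C$;
- $\eta\le(n+1)/p_0^{1/2}+C=o(n^{1/2})$.

On this event $\|\mathbf W\|_{\rm op}\le C$. The vector $\zeta$ of row norms of $\mathbf G$ minus one satisfies $\|\zeta\|\le\eta$. Therefore $\|(\mathbf G-\mathbf W)^T1\|=\|\mathbf W^T\zeta\|\le C\eta$, and $|\Psi-\Phi|=o(1)$ uniformly over selections. Also
$$\|\mathbf W\mathbf W^T-I_n\|_F\le(\|\mathbf W\|_{\rm op}+1)\|\mathbf W-\mathbf O\|_F\le C\eta.$$
Off the event, $\Psi^2\le n/x_0$ and $\|\mathbf W\mathbf W^T-I_n\|_F^2\le n^2$. Thus $E(\min\Psi)^2\le1+o(1)$, which is the first claim, and $E\sum_{i\ne i'}(\omega_i^{lT}\omega_{i'}^l)^2=o(n)$. The selected directions are exchangeable, which gives the second claim. ∎

**Lemma 3.** *In Lemma 2, each $\omega_i=(\omega_i^1,\dots,\omega_i^k)$ is uniform on the product of spheres. For square-integrable $f_1,\dots,f_n$, let $v_i^l=p_0^{1/2}E\{f_i(\omega_i)\omega_i^l\}$ and $\bar v^l=n^{-1}\sum_iv_i^l$. Then*
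$$\frac1n\sum_{i\ne i'}\operatorname{cov}\{f_i(\omega_i),f_{i'}(\omega_{i'})\}\le-\sum_l(1-x_l)\|\bar v^l\|^2+\frac{o(1)}n\sum_i\operatorname{var}f_i(\omega_i),$$
*where the $o(1)$ term does not depend on the functions.*

*Proof.* The joint law of the selected directions is invariant when one orthogonal matrix is applied to block $l$ of every record, separately for each $l$. This gives uniformity.

Expand each $f_i$ in products of spherical harmonics. By invariance and (F4), components of different multidegrees are uncorrelated. For multidegree $(m_1,\dots,m_k)\ne0$, the covariance is the inner product of the two components times $E\prod_lP_{m_l}(\omega_1^{lT}\omega_2^l)$.

If $\sum_lm_l\ge2$, this multiplier is at most $\sum_lE(\omega_1^{lT}\omega_2^l)^2+1/(p_0-1)=o(1/n)$ in absolute value. By the Cauchy–Schwarz inequality, these components contribute only to the last term of the bound.

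The degree-one component of $f_i$ in block $l$ is $p_0^{1/2}v_i^{lT}\omega^l$. With $\rho_l=E(\omega_1^{lT}\omega_2^l)$, these components contribute
$$\rho_l\Big(n\|\bar v^l\|^2-n^{-1}\sum_i\|v_i^l\|^2\Big).$$
Lemma 2 gives $0\le1+(n-1)\rho_l\le x_l+o(1)$. The result follows because $\sum_l\|v_i^l\|^2\le\operatorname{var}f_i(\omega_i)$. ∎

**Lemma 4.** *In model (7)–(8), let $\beta\sim N(0,\Gamma)$ satisfy $P(\|\Sigma^{-1/2}\beta\|>B)=O(e^{-cn})$, and fix $\kappa\ge0$. Give $Y$ the distribution $\theta s+\beta^TG+N(0,\sigma^2)$, with an independent prior $\theta\sim N(0,n^{-1/2})$. Suppose a sequence of designs labels sets $\mathcal S$ such that, with probability tending to one,*
$$\Big\|\Gamma^{1/2}\sum_{i\in\mathcal S}w_is_iG_i\Big\|^2\ge\kappa\|w\|^2\quad\text{for all }w.\tag{12}$$
*Then every sequence of estimators has $\liminf\sup_{\mathcal Y}nE(\widetilde\Delta-\Delta)^2\ge4(\sigma^2+\kappa)$.*

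*Proof.* Here $\Delta=2\theta$ and $s_iY_i=\theta+\beta^Ts_iG_i+N(0,\sigma^2)$. The probabilities with which the design makes its choices, given its history, do not involve $(\theta,\beta)$. The posterior is therefore the Gaussian posterior obtained by treating $\mathcal S$ as fixed. Its variance for $\theta$ is the error of the best linear predictor,
$$\min_w\Big\{n^{-1/2}\Big(1-\sum_iw_i\Big)^2+\sigma^2\|w\|^2+\Big\|\Gamma^{1/2}\sum_{i\in\mathcal S}w_is_iG_i\Big\|^2\Big\}.$$
Under (12), this is at least $\{n^{1/2}+n/(\sigma^2+\kappa)\}^{-1}$, because $\|w\|^2\ge(\sum_iw_i)^2/n$. So the Bayes risk for $\Delta$ is at least $\{4(\sigma^2+\kappa)-o(1)\}/n$.

Parameters with $|\theta|\le\theta_0$ and $\|\Sigma^{-1/2}\beta\|\le B$ give members of $\mathcal Y$. On these, truncating $\widetilde\Delta$ to $[-2\theta_0,2\theta_0]$ cannot increase the risk. The remaining parameters have prior probability $O(e^{-cn^{1/2}})$. By the Cauchy–Schwarz inequality, they contribute $o(1/n)$ to the Bayes risk of the truncated estimator. ∎

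## Web Appendix B: Unbiasedness and Asymptotic Linearity of $\widehat\Delta$

**Theorem 1.** *Fix any $y\in\mathbb R^N$ and any base probabilities $q$. Let $H$ be a symmetric matrix with $0\le\langle f,Hf\rangle\le\|f\|_q^2$ for all $f$, and assume (2). Then*
$$\widehat\Delta-\Delta_N=\frac1{n_0}\sum_{t=1}^{n_0}\{(y-Ky)_{I_t}-\Delta_N\}+\mathrm{Rem},\tag{13}$$
*where the two terms have mean zero and are uncorrelated, and $n_0E(\mathrm{Rem}^2)\le\delta\|y\|_q^2$. In particular, $\widehat\Delta$ is unbiased for $\Delta_N$ and (5) holds.*

*Proof.* Let $\ell_j=q_jH_{jj}\in[0,\nu]$, and note that $\nu<1$ by (2). The vector $Kf$ is $Hf-\ell f$ minus its mean, where $\ell f$ is the entrywise product. Both $H$ and multiplication by $\ell$ lie between zero and the identity. Hence $K$ has operator norm at most one. Next, $R_{jj}\le\sum_iq_iH_{ij}^2\le H_{jj}\le d$. Row $j$ of $R$ is the adjoint of $K$ applied to column $j$ of $K$, so
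$$\sum_lq_lR_{jl}^2\le R_{jj}\le d.\tag{14}$$

Expanding (3) gives $g_j=n_0^{-1}\sum_tK_{I_tj}+\tilde g_j$, where
$$\tilde g_j=\frac1{n_0\tau}\sum_{\substack{\mathcal T\subseteq\{1,\dots,n_0\}\\|\mathcal T|\ge3\text{ odd}}}\ \prod_{t\in\mathcal T}\tau K_{I_tj}.$$
The term subtracted in (4) has conditional mean $\langle g,y\rangle$ given Stage 1. Call its deviation from that mean $\xi$. Then (13) holds with $\mathrm{Rem}=-\langle\tilde g,y\rangle-\xi$.

The $I_t$ are independent and $EK_{I_tj}=0$. Products over different nonempty sets $\mathcal T$ are thus centered and uncorrelated. Those with $|\mathcal T|\ge3$ are also uncorrelated with any function of a single $I_t$. Since $E(\xi\mid I_1,\dots,I_{n_0})=0$, the three terms are centered and pairwise uncorrelated.

Put $\alpha=n_0\tau^2=L/d$. Then
$$|E(\tilde g_j\tilde g_l)|=\frac1{n_0\alpha}\Big|\sum_{m\ge3\text{ odd}}\binom{n_0}m(\tau^2R_{jl})^m\Big|\le\frac{\sinh(\alpha|R_{jl}|)-\alpha|R_{jl}|}{n_0\alpha}.$$
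For $l\ne j$, (2) gives $\alpha|R_{jl}|\le1$, and we use $\sinh x-x\le x^3$ on $[0,1]$. For $l=j$ we use $\sinh x\le xe^x$. Together with (14), these give
$$n_0\sum_lq_l|E(\tilde g_j\tilde g_l)|\le\alpha^2bd+\nu e^L\le L^2b/d+\nu^{1/2}.$$
Since $|y_jy_l|\le(y_j^2+y_l^2)/2$, it follows that
$$n_0E\langle\tilde g,y\rangle^2\le(L^2b/d+\nu^{1/2})\|y\|_q^2.$$

For $\xi$, condition (2) gives $\tau|K_{ij}|\le1$, so both products in (3) are nonnegative. If $u_j$ is their average, then $|g_j|\le u_j/(n_0\tau)$. Expanding over sets of even size gives $E(u_ju_l)\le\cosh(\alpha R_{jl})$. Hence
$$\sum_lq_lE(u_ju_l)\le\cosh(1)+q_je^L\le3,$$
and therefore
$$E\xi^2\le\frac{E\{\langle|g|,1\rangle\langle|g|,y^2\rangle\}}{n_1}\le\frac{3\|y\|_q^2}{n_0n_1\alpha}.$$
This proves the bound on $\mathrm{Rem}$. Finally,
$$\operatorname{var}_q(y-Ky)\le(\|y-Hy\|_q+\nu\|y\|_q)^2\le\|y-Hy\|_q^2+3\nu\|y\|_q^2,$$
which gives (5). ∎

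**Theorem 2.** *Assume (C1)–(C3), and use (1) and (6). Then $n^{1/2}(\widehat\Delta-\Delta)/V^{1/2}\to N(0,1)$ in distribution and $\widehat V/V\to1$ in probability.*

*Proof.* Work on the event $\mathcal E$, with the notation of the proof of Lemma 1. Let $\varepsilon_i=U_ie_i^*/a_i$. The projection $\gamma^{*T}h$ has a bounded second moment and is sub-Gaussian, so $E\varepsilon_i^4\le C$. Also $V\ge E\{U^2\operatorname{var}(Y\mid Z)/a\}\ge C_0^{-2}$.

We have $y-Hy=\bar a(\varepsilon-H\varepsilon)$ and $\|H\varepsilon\|_q^2=v^TS^{-1}v/\bar a$, where $v=N^{-1}\sum_ia_i\phi_i\varepsilon_i$. The normal equations for $\gamma^*$ give $Ev=0$, and the moment bounds give $E\|v\|^2\le Cp/N\to0$. Since $\nu\to0$, it follows that $\operatorname{var}_q(y-Ky-\varepsilon)=o_p(1)$. By Theorem 1, Lemma 1 and $\Delta_N-\Delta=O_p(N^{-1/2})$,
$$\widehat\Delta-\Delta=\frac1{n_0}\sum_t(\varepsilon_{I_t}-\langle\varepsilon,1\rangle)+o_p(n^{-1/2}).$$
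Moreover, $\operatorname{var}_q(\varepsilon)=V+o_p(1)$ and $\langle\varepsilon^4,1\rangle=O_p(1)$. Lyapunov's theorem, applied conditionally on all records and outcomes, gives the normal limit.

Under the same conditioning, $\widehat V$ has mean
$$\|y\|_q^2-\langle y,\Omega y\rangle=\operatorname{var}_q(y-Ky)=V+o_p(1).$$
Its first term has variance $O_p(1/n)$. Apply the Hoeffding decomposition to the second. The linear part averages $y_i(\Omega y)_i$. Since $\Omega$ has operator norm at most 4, Hölder's inequality bounds the $4/3$ moment of this summand by $\langle y^4,1\rangle^{1/3}\|\Omega y\|_q^{4/3}=O_p(1)$. The centered linear part is thus $o_p(1)$.

By (14) and Lemma 1, $\sum_jq_j\Omega_{ij}^2\le Cd$ for every $i$. The degenerate part therefore has variance at most
$$Cn^{-2}\sum_{i,j}q_iq_jy_i^2y_j^2\Omega_{ij}^2\le Cd\,n^{-2}\langle y^4,1\rangle=o_p(1).$$
Hence $\widehat V=V+o_p(1)$. ∎

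## Web Appendix C: Minimax Efficiency

**Theorem 3.** *In model (7)–(8), let $\Sigma=I_p$, let $G$ be $C_0$-sub-Gaussian with a density at most $C_0^p$, and assume $(\log N)^5=o(n)$. Then $\liminf\mathcal R_n\ge4\sigma^2$, and (9) holds. If $p/n\to\infty$, every sequence of designs and estimators $\widehat\gamma$ has $\liminf\sup_{\mathcal Y}E\|\widehat\gamma-\gamma\|^2\ge B^2$.*

*Proof.* Lemma 4 with $\Gamma=0$ and $\kappa=0$ gives $\liminf\mathcal R_n\ge4\sigma^2$.

*Sufficiency.* Fix $\eta>0$. By compactness, there is a finite partition of the range of $A$, with cells of positive probability, on which every $\mu\in\mathcal M$ is within $\eta$ in $L^2(Q)$ of a step function $\mu_0$. Let $h$ consist of the cell indicators and $G$. This vector is sub-Gaussian with a constant free of $n$, since $G$ is centered and independent of $A$.

Take $a=|U|/2$. Report (4) on $\mathcal E$ and zero otherwise. We have
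$$\|y-Hy\|_q^2\le\frac{2\bar a}N\sum_i|U_i|\{e_i+\mu(A_i)-\mu_0(A_i)\}^2.$$
The expectation of the right side on $\mathcal E$ is at most $4(\sigma+\eta)^2+o(1)$. Uniformly over $\mathcal Y$, $E\|y\|_q^2$ is bounded, while $nE(\Delta_N-\Delta)^2$ and $n\Delta^2P(\mathcal E^c)$ are $O(n/N)$. Theorem 1 and Lemma 1 give $\limsup\mathcal R_n\le4(\sigma+\eta)^2$. Now let $\eta\to0$.

*Necessity.* Suppose $n\log(N/n)\le Cp$ along a subsequence. Then $n=o(p)$, and there are at most $(eN/n)^n\le e^{C'p}$ sets of $n$ records. By (F2), with probability tending to one, the matrices with rows $s_iG_i$ over all these sets have operator norm at most $C_1p^{1/2}$.

For a fixed set and unit vector $w$, (F3) bounds the density of $\sum_iw_is_iG_i$ by $(e^{1/2}C_0)^p$. The volume formula for a ball then gives
$$P\Big(\Big\|\sum_iw_is_iG_i\Big\|\le2\eta p^{1/2}\Big)\le(C_2\eta)^p.$$
Choose a small constant $\eta$ with $C_2\eta<e^{-C'-1}$. The unit sphere of $\mathbb R^n$ has an $(\eta/C_1)$-net of size $e^{O(n)}=e^{o(p)}$. A union bound over sets and net points shows that, with probability tending to one,
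$$\Big\|\sum_iw_is_iG_i\Big\|\ge\eta p^{1/2}\|w\|\quad\text{for every set and every }w.$$
Apply Lemma 4 with $\Gamma=B_1^2I_p/p$, where $0<B_1<B$. Its prior condition follows from the chi-squared tail bound. We obtain $\liminf\mathcal R_n\ge4(\sigma^2+B_1^2\eta^2)>4\sigma^2$ along the subsequence.

*Estimation of $\gamma$.* Use the same prior for $\gamma$, with $\mu=0$ and Gaussian residuals. On the orthogonal complement of the labeled $G_i$, the posterior equals the prior. The Bayes risk is therefore at least $B_1^2(1-n/p)$. Projecting $\widehat\gamma$ onto the ball of radius $B$ does not increase its risk on $\mathcal Y$. After this projection, parameters outside the ball contribute $o(1)$ to the Bayes risk. Let $B_1\uparrow B$. ∎

**Theorem 4.** *In model (7)–(8), let $G\sim N(0,I_p)$, and let the eigenvalues of $\Sigma$ satisfy the conditions of Section 2.5. Then (10) holds. If instead the labeled set must be chosen using only $A_1,\dots,A_N$ and external randomness, and $p/n\to\infty$, the minimax risk tends to $4(\sigma^2+B^2\bar\lambda)$.*

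*Proof.* Rotate the coordinates so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Put $\beta=\Sigma^{1/2}\gamma$. Under both $P$ and $Q$, the vector $sG$ is standard Gaussian and independent of $A$.

*Lower bound.* For $r=\infty$, use Lemma 4 with $\Gamma=0$. For $r<\infty$ we have $n=o(p)$. Fix $D$ with $\varrho(D)>r$, fix $0<B_1<B$, and set
$$x_j=\min(1,D/\lambda_j),\qquad t_j=x_j^{-1}-1,\qquad t_*=\sum_j(1-x_j),\qquad\Gamma=\frac{B_1^2D}{t_*}\operatorname{diag}(t_j).$$
Since $D<\bar\lambda$, we have $cp\le t_*\le p$, and the $t_j$ are bounded. Under this prior, $\gamma_j$ has variance $B_1^2(1-x_j)/t_*$. These variances are $O(1/p)$ and sum to $B_1^2$, so $P(\|\gamma\|>B)=O(e^{-cp})$.

For a fixed set and unit vector $w$, the vector $\xi=\sum_iw_is_iG_i$ is standard Gaussian. Markov's inequality gives
$$P\Big(\sum_jt_j\xi_j^2\le t_*+\eta p\Big)\le e^{(t_*+\eta p)/2}\prod_j(1+t_j)^{-1/2}=\exp\Big\{\frac{\eta p}2-\sum_j\Lambda(x_j)\Big\}.$$
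Take $0<\eta<2\{\varrho(D)-r\}$. There are at most $e^{p\{r+o(1)\}}$ sets of $n$ records, and a net of any fixed mesh on the unit sphere of $\mathbb R^n$ has size $e^{o(p)}$. Hence, with probability tending to one, $\sum_jt_j\xi_j^2>t_*+\eta p$ for all sets and all net points.

By (F2), with probability tending to one, $(\sum_jt_j\xi_j^2)^{1/2}$ is also $Cp^{1/2}$-Lipschitz in $w$ for all sets. A sufficiently fine mesh therefore gives $\sum_jt_j\xi_j^2\ge t_*$ for all sets and all unit $w$. This is (12) with $\kappa=B_1^2D$. Apply Lemma 4, and let $B_1\uparrow B$ and $D\uparrow D(r)$.

If the labeled set depends only on the $A_i$ and external randomness, no union bound over sets is needed. When $n=o(p)$, the same argument then applies to every $D<\bar\lambda$.

*Upper bound: forming groups.* Retain record $i$ independently with probability $\epsilon_\pi|U_i|$. Each record is retained with overall probability $2\epsilon_\pi$, and the retained records are iid from $Q$. Using auxiliary randomness, represent $A$ under $Q$ as a fixed measurable function of a uniform variable on $[0,1]$. Form $J=\lfloor n^{1/2}\rfloor$ strata by cutting $[0,1]$ into equal intervals.

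Let $n'=J^2$ and $M=\lfloor\epsilon_\pi N/n'\rfloor$. By a binomial tail bound, every stratum contains at least $JM$ retained records, except with probability at most $J\exp\{-\epsilon_\pi N/(4J)\}=o(1/n)$. On the exceptional event report zero. This adds $o(1)$ to the normalized risk, because $\Delta$ is bounded on $\mathcal Y$.

Otherwise, divide the first $JM$ records of each stratum into $J$ groups of size $M$, and condition on the stratum memberships. This gives $n'\sim n$ groups of independent records, with $\log M\sim\log(N/n)$.

*Upper bound: selecting records.* Suppose $0<r<\infty$, and fix $D$ with $\varrho(D)<r$. Cut $sG$ into $k$ consecutive blocks of equal length $p_0$. If necessary, append fewer than $k$ independent artificial Gaussian coordinates, with $\lambda_j=0$. For block $l$, let $x_l=\min(1,D/\lambda)$, where $\lambda$ is its largest eigenvalue. Comparing each block with the preceding one gives
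$$k^{-1}\sum_l\Lambda(x_l)\le\varrho(D)+\Lambda(x_1)/k+o(1).$$
For a large fixed $k$, the conditions of Lemma 2 thus hold eventually with $n'$ in place of $n$. Select one record per group by the rule in that lemma. Write $z_i$ for the value of $sY$ in the record selected from group $i$, and report
$$\widetilde\Delta=\frac2{n'}\sum_{i=1}^{n'}z_i.$$

*Upper bound: risk.* The selection depends only on the block directions. Given these directions and the tie-breaking, the selected records are independent. Each follows the law $Q$ conditional on its stratum and direction. By Lemma 3, each selected direction is uniform, so each selected record has exactly the law of its stratum. Hence $\widetilde\Delta$ is unbiased for $\Delta$ off the exceptional event, whatever the outcome model. For $i\ne i'$ we also have
$$\operatorname{cov}(z_i,z_{i'})=\operatorname{cov}\{f_i(\omega_i),f_{i'}(\omega_{i'})\},$$
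where $f_i(\omega)$ is the mean of $sY$ under $Q$ given the stratum of group $i$ and the direction $\omega$.

Averaging over $J$ equal intervals converges to the identity in $L^2[0,1]$, uniformly on compact sets. The within-stratum variance of $s\mu(A)$ is therefore $o(1)$ uniformly over $\mathcal M$. By (8),
$$\frac1{n'}\sum_i\operatorname{var}(z_i)\le\sigma^2+\|\beta\|^2+o(1).$$

In Lemma 3, $\bar v^l=E_Q(sY\,p_0^{1/2}\omega^l)$, whereas block $l$ of $\beta$ is $\beta^l=E_Q(sY\,\|G^l\|\omega^l)$. The norm $\|G^l\|$ is independent of $\omega^l$, with $E(\|G^l\|-p_0^{1/2})^2\le2$, and $E(u^T\omega^l)^2=1/p_0$ for unit $u$. The Cauchy–Schwarz inequality gives $\|\bar v^l-\beta^l\|=O(p_0^{-1/2})$. Lemma 3 now yields, uniformly over $\mathcal Y$,
$$\frac{n'}4\operatorname{var}(\widetilde\Delta)\le\sigma^2+\sum_lx_l\|\beta^l\|^2+o(1)\le\sigma^2+DB^2+o(1).$$
The last step uses $x_l\lambda_j\le D$ for every $j$ in block $l$. Let $D\downarrow D(r)$.

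*Upper bound: endpoints.* If $r=\infty$, fix $x\in(0,1)$ and $r'>\Lambda(x)$. Append artificial Gaussian coordinates up to dimension $\lceil n\log(N/n)/r'\rceil$, and use one block with $x_1=x$. The same calculation gives a limiting risk of at most $4(\sigma^2+x\bar\lambda B^2)$. Let $x\to0$.

If $r=0$, or if the design may use only the $A_i$, select the first record in each group. The covariances then vanish, and $\|\beta\|^2\le\lambda_1B^2$ gives a limiting risk of at most $4(\sigma^2+\bar\lambda B^2)$. These upper bounds match the lower bounds. ∎
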